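# Leader Election in Equilibrium with Correlated IDs: The Value of a Spare Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limited ID space deters a rational agent from posing as several agents, because an invented ID may collide with a real one. Bank, Sulamy and Waserman showed that, with uniformly assigned IDs, this protects Leader Election only when about a fifth of the space is guaranteed to be in use. We ask how far this threshold drops when the assignment of IDs is designed as well. An issuer gives correlated IDs from a space of size $L=\lambda N$ to $N$ agents and leaves, without knowing which of them will take part. We keep the assumptions of that paper: there is one cheater, IDs are claimed at the start, and the election is a fair lottery over the claimed IDs.

For fixed $\lambda$, we determine the least $t$ for which some assignment is in equilibrium at every network size from $t$ to $N$. It is $(1-\lambda/2)N+O(1)$ for $1\le\lambda<2$. It is $(\frac34+o(1))\log_2N$ for $\lambda=2$ and $N$ a power of two. It is $(1+o(1))\log_\lambda\log N$ for $\lambda>2$. Under a uniform prior on the network size, any fixed $\lambda>2$ removes the threshold altogether for large $N$.

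## 1 Introduction

A rational agent follows a distributed algorithm only as long as no deviation serves it better. When the number $n$ of agents is unknown, one tempting deviation is duplication, also called a Sybil attack [8]. An agent that enters a fair election under two names nearly doubles its chance of winning.

Bank, Sulamy and Waserman [6] observed that a limited ID space makes duplication risky. In their model the IDs are drawn uniformly from $[L]$, the size $n$ is uniform on $[t,L]$, and a collision of IDs aborts the election. For large $L$, the minimal threshold $t$ that gives an equilibrium lies between $0.2L$ and $0.21L$.

The IDs, however, are handed out by someone, who need not choose them uniformly. This paper asks: *what is the best way to assign the IDs, and what threshold does it achieve?*

Suppose that $N$ agents are registered, and that an unknown group of them will later form the network. Under uniform assignment, spare IDs only help the cheater. Once $L\ge2N$, it gains even when all but one of the registered agents are present. The issuer could instead announce that only $N$ of the IDs are valid, but this still leaves a threshold linear in $N$.

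We let the issuer keep the set of valid IDs secret, drawing it from a public distribution. Each agent receives its ID and nothing else. During the election, the agents check that the claimed IDs could have been issued together. The design must balance two needs. A few IDs must say enough about the secret set to expose a fake, while a single ID must say too little to help produce one.

Let $t^*$ be the least $t$ for which some assignment is in equilibrium at every $n\in[t,N]$, and hence under every prior on this range. In the duplication model of [6], with $L=\lfloor\lambda N\rfloor$, $\lambda$ fixed and $N\to\infty$, we prove the following.

- **Less than one spare bit.** If $1\le\lambda<2$, then $t^*=N-L/2+O(1)$ (Theorem 4.1).
- **One spare bit.** If $L=2N$ is a power of two, then $t^*=\frac34\log_2N+O(\log\log N)$ (Theorem 5.1). The assignment is explicit: the valid IDs are those that satisfy one secret parity check.
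- **More than one spare bit.** If $\lambda>2$, then $t^*=(1+o(1))\ln\ln N/\ln\lambda$ (Theorem 6.1). The upper bound holds even against a cheater that names its IDs one by one and sees one more real ID before each choice.
- **The uniform prior.** If $n$ is uniform on $[t,N]$ and $1\le\lambda<2$, the minimal threshold is $(c_\lambda+o(1))N$, where $c_\lambda\in(0,1)$ solves $(2-\lambda)\ln(1/c)=2(1-c)$ (Theorem 4.2). The setting of [6] is $\lambda=1$, where $c_1\approx0.203$, while $c_{3/2}\approx0.020$. For $\lambda>2$ and large $N$ the threshold is $3$, the smallest network size in the model (Corollary 6.3).

Thus, for $N$ a power of two, IDs with zero, one and two spare bits have $t^*$ asymptotic to $N/2$, $\frac34\log_2N$ and $\frac12\log_2\log_2N$, respectively.

### 1.1 Related Work

Abraham, Dolev and Halpern [1] introduced Leader Election with rational agents, and Afek et al. [2] supplied building blocks such as Wake-Up. Afek, Rafaeli and Sulamy [3] studied duplication with an unlimited ID space. They showed that when $n$ is uniform on $[\alpha,\beta]$, Leader Election has an equilibrium only if $\beta\le\alpha+1$. The closest work is [6], from which we take the model and the notion of a threshold. We know of no earlier work in this line that optimizes the distribution of the IDs, or that obtains a sublinear threshold for Leader Election.

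Detecting forgeries through a secret set of valid messages is the idea behind authentication codes [9]. There the verifier holds the key. Here no participant holds it, and the IDs under test are the only evidence about it.

Several of our tools come from coding theory. The covering argument of Section 6.1 follows the idea of Han and Verdú's converse [10] for identification codes [4]. The cubic polynomial in Section 5.1 is the device behind McEliece's linear programming bound [12, Ch. 17]. The exponent $3/4$ corresponds to the range in which Sidel'nikov's codes [14] meet that bound in order of magnitude; see also Balla [5]. Section 5.2 uses a classical two-weight code [7] as a one-sided version of a small-bias space [13].

## 2 Model

As in [6], the network is synchronous and 2-vertex-connected, and has $n\ge3$ agents. An agent has utility $1$ if it is elected, and $0$ if it is not or if the algorithm aborts. Only one agent deviates.

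### 2.1 ID Schemes

An *ID scheme* is a public probability distribution on the $N$-element subsets of $[L]$. The sets in its support are called *rosters*. The issuer draws a roster $K$, matches its elements to the $N$ registered agents uniformly at random, and tells each agent its own ID. The network is then formed by $n\in[t,N]$ of the agents, chosen independently of the IDs.

Consider an agent with ID $i$, and let $R$ be the set of the other $n-1$ IDs in the network. All rosters have the same size, so the agent's belief about $K$ is the scheme conditioned on $i\in K$. Given $K$ and $i$, the set $R$ is a uniform $(n-1)$-subset of $K\setminus\{i\}$.

### 2.2 Duplication

We adopt two assumptions of [6]. First, a cheater chooses at round $0$ the set $T$ of $m+1$ IDs that it presents. This set need not contain $i$. Second, if the algorithm does not abort, it elects each claimed ID with equal probability.

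The cheater *passes* if $T\cap R=\varnothing$ and some roster contains $T\cup R$. Otherwise the algorithm aborts. Let $P_n(i,T)$ be the probability of passing, given the ID $i$. The cheater's expected utility is
$$u_n(i,T)=\frac{m+1}{n+m}\,P_n(i,T),$$
and an honest agent's is $1/n$. Passing therefore multiplies the honest utility by
$$\frac{n(m+1)}{n+m}\le\min(n,m+1).\tag{1}$$
Nothing is gained with $m=0$, so we assume $m\ge1$.

No stricter test is possible. A set that passes is the ID set of some honest network, on which the algorithm must succeed. Moreover, our lower bounds use only sets $T=\{i,j\}$. An agent presents such a set by simulating two adjacent nodes that divide its links between them, which preserves 2-connectivity. The lower bounds therefore apply to every algorithm that elects uniformly on every network and ID assignment that can arise.

### 2.3 Equilibrium

**Definition 2.1.** A scheme is *in equilibrium at $n$* if $u_n(i,T)\le1/n$ for every possible ID $i$ and every $T$. The threshold $t^*(N,L)$ is the least $t\ge3$ such that some scheme is in equilibrium at all $n\in[t,N]$.

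**Definition 2.2.** The *uniform-prior threshold* $t^U(N,L)$ is the least $t\ge3$ such that some scheme satisfies $\sum_{n=t}^Nu_n(i,T)\le\sum_{n=t}^N1/n$ for all $i$ and $T$.

For $L=N$ the only roster is $[L]$, and $t^U$ is the threshold of [6]. From now on $L=\lfloor\lambda N\rfloor$ for a fixed $\lambda\ge1$, and $N$ is sufficiently large. Implied constants may depend on $\lambda$ and on other fixed parameters.

## 3 Solution Basis

A cheater can pass in two ways: its IDs lie in the true roster, or the other agents' IDs also fit a different roster. We bound the two separately. If a set $D$ satisfies $|D\cap K|\le\sigma N$, then
$$\Pr[R\subseteq D\mid K,i]\le\Big(\frac{\sigma N}{N-1}\Big)^{n-1}\le e\,\sigma^{n-1}.\tag{2}$$

**Lemma 3.1.** *If a scheme has at most $M$ rosters, and any two share at most $\sigma N$ IDs, then*
$$P_n(i,T)\le\Pr[T\subseteq K\mid i\in K]\Big(\frac{N-n}{N-1}\Big)^m+eM\sigma^{n-1}.$$

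*Proof.* If $T\subseteq K$, passing requires $R$ to avoid at least $m$ given elements of $K\setminus\{i\}$. This has probability at most $(\frac{N-n}{N-1})^m$. If $T\not\subseteq K$, passing requires $R$ to lie in another roster, and we apply (2). ∎

The next lemma supplies families for which both terms are small.

**Lemma 3.2.** *Fix $0<\rho_0<\tau<1$. Let $A\le L$ with $A=\Theta(L)$, and let $\rho\to\rho_0$ with $\rho A$ an integer. Let $1/L\le\varepsilon\le1/3$ and $1\le s\le\lceil\ln^2L\rceil$, and put $M=\lceil12s\,\varepsilon^{-2}\rho^{-s}\ln L\rceil$. For large $L$, a ground set of size $A$ has $M$ subsets of size $\rho A$ such that:*

*(i) for $1\le u\le s$, every $u$-subset of the ground set lies in $(1\pm\varepsilon)\pi_uM$ of them, where $\pi_u=\binom{\rho A}{u}/\binom Au$;*

*(ii) any two of them share at most $\tau\rho A$ elements.*

*Proof.* Choose the subsets uniformly and independently. We have $\pi_u=\rho^u(1-O(s^2/L))\ge\rho^s/2$. By the Chernoff bound, a given set violates (i) with probability at most $2\exp(-\varepsilon^2\pi_uM/3)\le2L^{-2s}$. There are at most $2L^s$ such sets.

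By Hoeffding's inequality for sampling without replacement [11], a given pair violates (ii) with probability at most $\exp(-2(\tau-\rho)^2\rho A)=e^{-\Omega(L)}$. There are $e^{O(\ln^2L)}$ pairs. The total failure probability tends to $0$. ∎

Note that $\pi_1=\rho$ and $\pi_{u+1}\le\rho\pi_u$.

For the lower bounds, let $S=R\cup\{i\}$ be the set of IDs in the network. For a fixed $n$-set $X$, put $w(X)=\Pr[X\subseteq K]$. Then $\Pr[S=X]=w(X)/\binom Nn$. We will also use
$$\Lambda_n:=\binom Ln\Big/\binom Nn\le\Big(\frac L{N-n}\Big)^n\le4\lambda^n\qquad(n\le\sqrt N).\tag{3}$$

## 4 Less Than One Spare Bit

**Theorem 4.1.** *For fixed $1\le\lambda<2$, we have $t^*(N,L)=N-L/2+O(1)$.*

### 4.1 Lower Bound

In any scheme, $K$ contains $N-n$ IDs that are absent from the network. Hence, for every $i$ and a uniformly chosen $j\ne i$,
$$\mathbb E_j\,u_n(i,\{i,j\})\ge\frac2{n+1}\cdot\frac{N-n}{L-1}.\tag{4}$$
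For $n=N-L/2-C$, the right side exceeds $1/n$ exactly when $(2C+1)n>L-1$. Since $N-L/2=\Theta(L)$, this holds for a large enough constant $C$.

### 4.2 Upper Bound

For $\lambda>1$, apply Lemma 3.2 with $A=L$, $\rho=N/L$, $\varepsilon=1/L$ and $s=\lceil\ln^2L\rceil$. Let $K$ be uniform among the resulting sets. By (i),
$$\Pr[T\subseteq K\mid i\in K]\le(1+3/L)\rho^m\qquad(m<s).$$

Fix $c>0$ and let $n\ge cN$. The last term of Lemma 3.1 is then $e^{-\Omega(N)}$. For $m\ge s$, its first term is at most $(1-c/2)^s=o(N^{-2})$. By (1), uniformly in $i$, $T$ and $n\ge cN$,
$$n\,u_n(i,T)\le\Big(1+\frac3L\Big)(m+1)y_n^m+o\Big(\frac1N\Big),\qquad y_n=\frac NL\cdot\frac{N-n}{N-1}.\tag{5}$$
For $\lambda=1$, the same bound holds for the single roster $[L]$.

If $n\ge N-L/2+4$, then $y_n\le\frac12-\frac2L$, and so $(m+1)y_n^m\le2y_n\le1-4/L$. The right side of (5) is then less than $1$. This proves Theorem 4.1. ∎

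### 4.3 Uniform Prior

**Theorem 4.2.** *For fixed $1\le\lambda<2$, we have $t^U(N,L)=(c_\lambda+o(1))N$, where $c_\lambda$ is the unique root in $(0,1)$ of $(2-\lambda)\ln(1/c)=2(1-c)$.*

*Proof.* Put
$$\Delta(c)=\int_c^1\Big(\frac{2(1-x)}\lambda-1\Big)\frac{dx}x=\frac{(2-\lambda)\ln(1/c)-2(1-c)}\lambda .$$
The ratio $(1-c)/\ln(1/c)$ increases from $0$ to $1$ on $(0,1)$. So the root is unique, and $\Delta$ is positive before it and negative after it.

*Lower bound.* Fix $c<c_\lambda$, and let $\delta_n$ be the right side of (4) minus $1/n$. Then $\sum_{n\ge cN}\delta_n\to\Delta(c)>0$. The integrand is negative for $x>1-\lambda/2$, so $c<1-\lambda/2$. Hence there are constants $\gamma>0$ and $n_0$ such that $\delta_n\ge\gamma/n$ for $n_0\le n\le cN$.

It follows that $\sum_{n=t}^N\delta_n>0$ for $n_0\le t\le cN$. For $t<n_0$ the sum is at least $\gamma\ln N-O(1)>0$. So for every $t\le cN$, some set $\{i,j\}$ is profitable.

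*Upper bound.* Fix $c\in(c_\lambda,1)$, let $t=\lceil cN\rceil$, and use the scheme of Section 4.2. Since $y_n\le1-c/2$, (5) rules out a gain for all $m$ above some constant.

For each of the finitely many other values of $m$, (5) bounds the ratio of cheating to honest utility by $(m+1)\mathbb EY^m+o(1)$. Here $Y=(1-x)/\lambda$, and $x$ has density proportional to $1/x$ on $[c,1]$. The inequality $\Delta(c)<0$ says that $2\mathbb EY<1$.

The density of $Y$ is increasing on its support $[0,a]$. So $Y$ is uniform on $[B,a]$ for some random $B\in[0,a]$, and
$$(m+1)\mathbb EY^m=\mathbb E\sum_{k=0}^ma^{m-k}B^k\le a^m+ma^{m-1}\mathbb EB\le(a+\mathbb EB)^m=(2\mathbb EY)^m<1.\qquad∎$$

## 5 One Spare Bit

When $L=2N$, a blind guess is valid about half of the time and nearly doubles the utility. The threshold is then decided by lower-order terms.

**Theorem 5.1.** *If $L=2N=2^d$, then*
$$\tfrac34d-O(1)\le t^*(N,L)\le\tfrac34d+\log_2d+O(1).$$

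### 5.1 Lower Bound

Let a scheme be in equilibrium at all $n\in[t,N]$. We may assume $t\le\sqrt N$. Call two rosters *close* if their symmetric difference has size at most $L/4$. Let $\kappa$ be the probability that two independently drawn rosters are close. Equilibrium in networks of size about $\sqrt N$ forces $\kappa$ to be small, while equilibrium in small networks forces it to be large.

**Claim 1.** $\kappa=O(L^{-3/4})$.

*Proof.* Let $p_i=\Pr[i\in K]$ and $p_{ij}=\Pr[i,j\in K]$. Equilibrium at $n=\lceil\sqrt N\rceil$ against $T=\{i,j\}$ gives
$$p_{ij}\le\frac{n+1}{2n}\cdot\frac{N-1}{N-n}\,p_i=\Big(\frac12+O(L^{-1/2})\Big)p_i\qquad(i\ne j).$$
Sum over $i\ne j$, using $\sum_{i\ne j}p_{ij}=(N-1)p_j$ and $\sum_ip_i=N$. For a suitable $\eta=\Theta(L^{-1/2})$ we obtain both
$$p_{ij}\le(\tfrac12+\eta)p_i\quad\text{and}\quad p_j\le\tfrac12+\eta.$$
The numbers $\frac12+\eta-p_j$ are nonnegative and have average $\eta$. So the set $U=\{j:p_j\ge\frac12-3\eta\}$ has at least $3L/4$ elements.

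Let $X_i=1$ if $i\in K$ and $X_i=-1$ otherwise, and put $C_{ij}=\mathbb E X_iX_j$. For distinct $i,j\in U$,
$$C_{ij}=4p_{ij}-2p_i-2p_j+1\le10\eta=:\alpha.$$

All sums in this paragraph are over $U\times U$. The matrix $C$ is positive semidefinite, and by the Schur product theorem so is its entrywise cube. Thus $\sum C_{ij}\ge0$ and $\sum C_{ij}^3\ge0$. Put $\beta=L^{-1/4}$, which is at least $2\alpha$ for large $L$, and let
$$f(x)=(x-\alpha)(x+\beta)^2=x^3+(2\beta-\alpha)x^2+(\beta^2-2\alpha\beta)x-\alpha\beta^2.$$
We have $f(C_{ij})\le0$ off the diagonal and $f(C_{ii})\le4$. Therefore
$$\beta\sum C_{ij}^2\le4L+\alpha\beta^2L^2=O(L),$$
that is, $\sum C_{ij}^2=O(L^{5/4})$.

Let $X'$ be an independent copy of $X$. The variable $\sum_{i\in U}X_iX_i'$ has second moment $\sum C_{ij}^2$. When the two rosters are close, it is at least $|U|-L/2\ge L/4$. Markov's inequality gives the claim. ∎

**Claim 2.** *For $n=\max(t,16)$, we have $\kappa\ge1/(4\Lambda_n)$.*

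*Proof.* Let $\overline S$ be the union of all rosters that contain $S$. The set $\{i,j\}$ passes exactly when $j\in\overline S\setminus S$. Averaging the equilibrium condition over the agent's ID $i$ and a uniform $j\ne i$ gives
$$\frac{\mathbb E|\overline S|-n}{L-1}\le\frac{n+1}{2n},\qquad\text{so}\qquad\mathbb E|\overline S|-N\le\frac Nn+n\le\frac N8.$$

Call an $n$-set $X$ *good* if $|\overline X|\le5N/4$. Since $|\overline S|\ge N$, Markov's inequality shows that $S$ is good with probability at least $1/2$. Equivalently, $\sum_{X\text{ good}}w(X)\ge\frac12\binom Nn$.

Two rosters that contain the same good set are close, and two rosters share at most $\binom Nn$ sets of size $n$. By Cauchy–Schwarz,
$$\kappa\binom Nn\ge\sum_{X\text{ good}}w(X)^2\ge\frac{\binom Nn^2}{4\binom Ln}.\qquad∎$$

The two claims and (3) give $2^n=\Omega(L^{3/4})$, which is the lower bound.

### 5.2 Upper Bound

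We identify the ID space with a $d$-dimensional vector space $W$ over $\mathbb F_2$. The rosters will be affine hyperplanes. A uniformly random hyperplane through $i$ contains $m+1$ given IDs with probability at most $1/(m+1)$, which cancels the gain from any duplication. However, about $d$ IDs are needed to identify it. We use a smaller family with almost the same property.

Let $Q=2^{\lceil d/4\rceil}$, and take $W$ to be an $\mathbb F_2$-subspace of $\mathbb F_Q^4$. We use one classical fact (see [7]): an elliptic quadric $\mathcal O$ in the projective space $PG(3,Q)$ has $Q^2+1$ points, and every plane contains at most $Q+1$ of them.

Let $\mathcal V$ be the set of the $(Q-1)(Q^2+1)$ nonzero vectors that represent points of $\mathcal O$. For $v\in\mathcal V$ and $x\in W$, put $\ell_v(x)=\mathrm{Tr}(v\cdot x)$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Fix $x\ne0$. The vectors of one point contribute $Q-1$ to the sum $\sum_v(-1)^{\ell_v(x)}$ if the point lies on the plane $x^\perp$, and $-1$ otherwise. The sum is therefore at most $Q(Q+1)-(Q^2+1)=Q-1$, and
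$$\mathbb E_v(-1)^{\ell_v(x)}\le\frac1{Q^2+1}\le\eta:=L^{-1/2}\qquad(x\in W,\ x\ne0).\tag{6}$$
Delete from $\mathcal V$ every $v$ for which $\ell_v$ vanishes on $W$. This removes only terms equal to $1$, so (6) remains true and some vectors remain.

**The scheme.** Choose $v\in\mathcal V$ and $b\in\mathbb F_2$ uniformly, and let $K=\{x\in W:\ell_v(x)=b\}$.

There are at most $2Q^3\le10L^{3/4}$ rosters, and any two share at most $N/2$ IDs.

Given $i\in K$, the vector $v$ is still uniform. We have $T\subseteq K$ exactly when $\ell_v$ vanishes on the $\mathbb F_2$-span $V$ of $\{x-i:x\in T\}$. Since $|V|\ge m+1$, (6) gives
$$\Pr[T\subseteq K\mid i\in K]=\frac1{|V|}\sum_{x\in V}\mathbb E_v(-1)^{\ell_v(x)}\le\eta+\frac{1-\eta}{|V|}\le\frac{1+m\eta}{m+1}.$$
Put $z=\frac{n-1}{N-1}\ge\frac nL$ and $\phi=20e\,L^{3/4}2^{-n}$. By Lemma 3.1,
$$(m+1)P_n(i,T)\le(1+m\eta)e^{-mz}+(m+1)\phi.$$

The AM–GM inequality gives $\eta\le z+\frac1{2n}$, so $1+m\eta\le(1+\frac m{2n})e^{mz}$. For $n\ge\frac34d+\log_2d+O(1)$ we have $\phi\le\frac1{4n}$, so $(m+1)\phi\le\frac m{2n}$. Together these give $(m+1)P_n(i,T)\le1+m/n$, which is the condition $u_n(i,T)\le1/n$. This proves Theorem 5.1. ∎

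## 6 More Than One Spare Bit

**Theorem 6.1.** *For fixed $\lambda>2$, we have $t^*(N,L)=(1+o(1))\dfrac{\ln\ln N}{\ln\lambda}$.*

### 6.1 Lower Bound

The cheater looks for an ID that the scheme treats like its own. Fix any scheme, let $3\le n\le\sqrt N$, and put $M=\lceil4\Lambda_n\rceil$. We show that if $2^M\le N/10$, the scheme is not in equilibrium at $n$.

The cheater privately draws independent rosters $K_1,\dots,K_M$ from the scheme. Call two IDs *twins* if each of these rosters contains both or neither. The cheater presents $\{i,j\}$, where $j\ne i$ is a twin of $i$ if one exists, and is arbitrary otherwise. It passes unless one of three events occurs.

1. *No $K_a$ contains $S$.* Since $w(1-w)^M\le1/(eM)$, this has probability
$$\sum_X\frac{w(X)}{\binom Nn}(1-w(X))^M\le\frac{\Lambda_n}{eM}<\frac1{10}.$$
2. *The ID $i$ has no twin.* At most $2^M$ IDs have no twin. The ID $i$ is independent of the $K_a$ and takes each value with probability at most $1/N$. So this has probability at most $1/10$.
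3. *The ID $j$ lies in $R$.* This has probability at most $\frac{n-1}{N-1}\le\frac1{10}$.

Thus the cheater passes with probability above $0.7$. Passing multiplies its utility by $\frac{2n}{n+1}\ge1.5$, so some pair $i,j$ violates equilibrium.

By (3), equilibrium at $n\le\sqrt N$ therefore requires $16\lambda^n+1>\log_2(N/10)$. Hence $t^*\ge\ln\ln N/\ln\lambda-O(1)$.

### 6.2 Upper Bound

We prove the upper bound against a stronger cheater. A *sequential cheater* decides at round $0$ only that it will duplicate. It then irrevocably names distinct IDs $J_1,J_2,\dots$ other than $i$, and stops after some number $m\ge1$ of them. It presents these IDs, with or without $i$. Before deciding whether to name $J_k$, and which ID to name, it has seen the IDs of $\min(k,n-1)$ other agents, in an order independent of the IDs. This models a Wake-Up on a ring, where each link carries one ID per round in each direction. Choosing $T$ at round $0$ is a special case.

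**Lemma 6.2.** *Fix $\lambda>2$ and $\theta<1$ such that $\sigma_1:=1/(\lambda\theta^7)<1/2$. There is a scheme in which every sequential cheater has expected utility at most $(2\sigma_1+o(1))/n$, uniformly for all*
$$n\ge t:=\Big\lceil\frac{\ln\ln N}{\theta\ln(1/\sigma_1)}\Big\rceil.$$

A single small family of rosters would not suffice. In a network of size about $\sqrt N$, guessing the whole roster multiplies the utility by $\Theta(\sqrt N)$. We therefore use three nested families. A small network can identify the coarsest set, and this stops small duplications. Large gains are possible only in large networks, which can identify the finer sets too.

*Proof.* **The scheme.** Put $\sigma_2=\sigma_3=\sqrt\theta$ and
$$N_0=L,\qquad N_1=\lceil N/\theta^3\rceil,\qquad N_2=\lceil N/\theta\rceil,\qquad N_3=N,\qquad\rho_r=N_r/N_{r-1}.$$
For $r=1,2,3$, the limits of $\rho_rN_r/N$ are $1/(\lambda\theta^6)$, $\theta$ and $\theta$. Each is less than the corresponding $\sigma_r$, and so is the limit of $\rho_r$. Choose a constant $\varepsilon\in(0,1/3]$ such that $(\frac{1+\varepsilon}{1-\varepsilon})^3\rho_r\le\sigma_r$ for all $r$ and large $N$. Set
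$$G_1=(\ln\ln N)^2,\qquad G_2=(\ln N)^2,\qquad G_3=N,\qquad h_r=\Big\lceil\frac{2\ln G_r}{\ln(1/\sigma_r)}\Big\rceil.$$
For large $N$ we have $h_1\le h_2\le h_3$, and $h_r+1\le G_{r-1}$ for $r=2,3$.

Build a tree of depth three with root $[L]$. The children of a set at depth $r-1$ are $M_r$ subsets of size $N_r$, given by Lemma 3.2 with $s=2h_r+1$. We choose $\tau$ in that lemma so that siblings at depth $r$ share at most $\sigma_rN$ IDs. Then $\ln M_r=\ln\ln N+O(h_r)$, so
$$M_1=(\ln N)^{1+o(1)},\qquad\ln M_r=o(G_{r-1})\quad(r=2,3).\tag{7}$$
The issuer follows a uniformly random path $[L]=K^0\supset K^1\supset K^2\supset K^3$ and uses $K=K^3$.

Fix the cheater's ID and its random coins. Naming an ID that it has already seen gives utility $0$, so we assume that it never does so.

**Claim 3.** *Let $k\le h_r$. Given the cheater's view when it names $J_k$, and given that $J_1,\dots,J_{k-1}\in K^r$, the probability that $J_k\in K^r$ is at most $\sigma_r$.*

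*Proof.* Let $H$ consist of $i$ and the IDs seen so far, and let $F=\{J_1,\dots,J_{k-1}\}$. The view has the same probability under all rosters that contain $H$, and is impossible under the others. Condition also on $K^{r-1}$. The probability that $K^r$ is a given child $D$ is then proportional to
$$\mathbf 1[H\cup F\subseteq D]\cdot\Pr[H\subseteq K\mid K^r=D].$$
For $D\supseteq H$, property (i) at the deeper levels shows that the second factor is within $(1\pm\varepsilon)^2$ of a value independent of $D$.

We have $J_k\notin H\cup F$ and $|H\cup F|+1\le2k+1\le2h_r+1$. So by (i), at most a fraction $\frac{1+\varepsilon}{1-\varepsilon}\rho_r$ of the children that contain $H\cup F$ also contain $J_k$. The probability in question is at most $(\frac{1+\varepsilon}{1-\varepsilon})^3\rho_r\le\sigma_r$. ∎

**What the network identifies.** Let $E_r$ be the event that $R$ lies in a sibling of $K^r$. By (2), $\Pr[E_r]\le eM_r\sigma_r^{n-1}$. Let $r(n)$ be the least $r$ with $n\le G_r$, and let $E$ be the union of the events $E_r$ with $r\le r(n)$.

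By (7), $n\Pr[E]=o(1)$ uniformly in $n\ge t$. For $r=1$ this uses the choice of $t$, and for $2\le r\le r(n)$ it uses $n>G_{r-1}$. Outside $E$, every roster that contains $R$ lies in the subtree of $K^{r(n)}$. So a cheater that passes outside $E$ has named only IDs in $K^{r(n)}$.

**The cheater's gain.** Put $g=\min(n,m+1)$. By (1), $n$ times the expected utility is at most $\mathbb E[g\cdot\mathbf 1_{\text{pass}}]$. The event $E$ contributes $o(1)$. We split the remainder into two cases.

*Case $m\le h_1$.* For $1\le k\le h_1$, write $k'=\min(k,m)$ and
$$Z_k=(k'+1)\cdot\mathbf 1[J_1,\dots,J_{k'}\in K^1].$$
Claim 3 gives $\mathbb EZ_1\le2\sigma_1$. It also gives $\mathbb EZ_k\le\mathbb EZ_{k-1}$, because $(k+1)\sigma_1\le k$. This case contributes at most $\mathbb EZ_{h_1}\le2\sigma_1$.

*Case $m>h_1$.* Let $r$ be the least index with $g\le G_r$. Then $r\le r(n)$. Also $m\ge h_r$: this is immediate for $r=1$, and otherwise follows from $m+1>G_{r-1}$. So passing outside $E$ requires the cheater to name $J_1,\dots,J_{h_r}$, all in $K^r$. For each $r$, Claim 3 bounds the probability of this by $\sigma_r^{h_r}\le G_r^{-2}$. This case contributes at most $\sum_rG_r\cdot G_r^{-2}=o(1)$. ∎

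Since $2\sigma_1<1$, the scheme is in equilibrium at all $n\ge t$. Taking $\theta$ arbitrarily close to $1$ completes the proof of Theorem 6.1. ∎

**Corollary 6.3.** *For fixed $\lambda>2$ and sufficiently large $N$, we have $t^U(N,L)=3$.*

*Proof.* Use the scheme of Lemma 6.2, and bound $u_n$ by $1$ for $n<t$. Since $t=O(\ln\ln N)$, every duplication satisfies
$$\sum_{n=3}^Nu_n(i,T)\le t+(2\sigma_1+o(1))\ln N<\sum_{n=3}^N\frac1n.\qquad∎$$

## 7 Conclusions and Future Work

With uniform IDs, a larger ID space makes duplication safer for the cheater. With well-chosen correlated IDs the effect is reversed, and the change occurs at one spare bit. The threshold of Leader Election is linear below that point, logarithmic at it, and doubly logarithmic above it. For every fixed $\lambda$, the threshold $t^*$ still grows with $N$.

Several questions remain.

1. Theorem 5.1 assumes that $N$ is a power of two. We have not determined $t^*$ for other $N$ with $L=2N$, or in the wider window $L=(2+o(1))N$.
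2. The parity scheme needs IDs to be claimed at round $0$, since the sum of three valid IDs is valid. The threshold for one spare bit against a sequential cheater is open.
3. The schemes of Sections 4 and 6 come from a probabilistic argument. Explicit schemes with the same thresholds would be useful.
4. As in [6], we treat one cheater and one election. Coalitions and repeated elections both reveal more about the roster, and may call for longer IDs.
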